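# Noise Destroys No Parameter of a Markov Source of Order Two or More

Claude

*Autonomous unpublished manuscript*

***Abstract*— A known noisy channel can make universal compression cheaper by destroying parameters of the source. For memoryless sources, the rank of the channel determines how many survive. We ask how many survive when the source has memory, and answer for every memoryless channel and every Markov order. At order one, the answer is the number of ordered pairs of letters that the channel distinguishes. From order two on, all parameters survive every channel of positive capacity, even one that merges all letters but one. In fact, the law of the noisy data determines a generic source of such an order, together with the channel, up to the names of the letters. The minimax redundancy is therefore within a constant of that of the clean data. If the channel varies with the block length $n$, the leading term is preserved if and only if the capacity is $n^{-o(1)}$.**

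## I. Introduction

Shamir, Tjalkens and Willems [13] showed that passing data through a known channel does not raise its universal coding redundancy. For i.i.d. sources, they identified two ways in which the redundancy falls: the range of a parameter may shrink, or a parameter may disappear. Their example of the second is a poor speller who chooses at random between 'c' and 'k', so that only the sum of the two letter probabilities matters. They note that their upper bound also covers Markov sources, but their lower bounds are for i.i.d. data.

What does the poor speller destroy when the text has memory? One might expect the loss to grow with the order, since more and more contexts are confused. We show that the speller destroys one parameter at order zero, two at order one, and none at any higher order. The last statement holds for every memoryless channel of positive capacity. For example, if every letter of a text is blacked out and only the spaces remain, the law of the result still determines a generic trigram source, up to a permutation of the letters.

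The question leads to the identifiability of functions of Markov chains, which goes back to [2], [8]. Equivalence of two such processes was characterized by linear algebra in [11], and our Lemma 2 is an instance of that classical argument. Merging states of a first order chain is known to lose parameters: in continuous time, at most $2k_1k_2$ remain for two classes of sizes $k_1,k_2$ [7]. Our count at order one is a variant of this fact. The i.i.d. case is treated more finely in [5], [13].

The main contribution concerns order two and higher, which known identifiability theorems do not appear to reach. The results of [1], [10], [14] give each hidden state its own generic output distribution. Models in which states share an output distribution are called *aliased*, and are set aside in [14] as a long-standing difficulty. The case of exactly two aliased states is solved in [15]. Hidden context trees are studied in [6], assuming that mixtures of the output distributions are identifiable. Here there may be $k^r$ hidden states and only two distinct output distributions. We show that the overlap between consecutive contexts suffices to remove the ambiguity.

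Section II fixes notation. Section III proves the identification theorem. Section IV derives the redundancy for a fixed channel and gives examples. Section V treats channels that deteriorate with the block length.

## II. Notation and System Description

The source alphabet is $\mathcal X=\{1,\dots,k\}$, with $k\ge2$ fixed. A memoryless channel $\mathbf P$ with finite output alphabet $\mathcal Y$ has columns $\mathbf p_a=P(\cdot|a)$. Letters with equal columns form a *class*, and the class sizes are $k_1,\dots,k_q$. The capacity is positive exactly when $q\geq2$.

Let $\Lambda_r$ be the set of stationary Markov sources of order $r$ with positive transition probabilities $\theta(c|s)$, where $s\in\mathcal X^r$ is the *state*. Put
$$N=k^r,\qquad d=(k-1)k^r=\dim\Lambda_r .$$
The source emits $X^n$, and the channel output $Y^n$ has law $\Psi_\theta^n$. For $\Gamma\subseteq\Lambda_r$, the minimax redundancy of a block is
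$$R_n(\Gamma|\mathbf P)=\min_Q\sup_{\theta\in\Gamma}D(\Psi^n_\theta\|Q). \tag{1}$$
Logarithms are binary. Unlike [13], we do not divide by $n$. Allowing zero transition probabilities would not change $R_n(\Lambda_r|\mathbf P)$, since such stationary sources are limits of positive ones and divergence is lower semicontinuous. A property holds for *generic* points if it holds outside the zero set of a nonzero polynomial.

For $r\ge1$, the symbols $u,v$ denote words of length $r-1$. Let $\mathcal B$ be the space of complex $N\times N$ matrices supported on the de Bruijn edges $(au,uc)$. A matrix $T\in\mathcal B$ is given by its $k\times k$ blocks
$$B_u=(T[au,uc])_{a,c}.$$
It is invertible exactly when all its blocks are. The transition matrix $T(\theta)$ lies in $\mathcal B$. Let $\pi$ be its stationary row vector, and let $D_y$ be diagonal with $D_y[uc,uc]=P(y|c)$. Then, with $T=T(\theta)$,
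$$\Psi_\theta^n(y^n)=\pi\,TD_{y_1}\cdots TD_{y_n}\mathbf 1 . \tag{2}$$

Given a nonempty proper subset $A\subset\mathcal X$, let $V=\mathcal X\setminus A$, and let $\Pi$ be the $k\times k$ diagonal projection onto $A$. Superscripts such as $B^{VA}$ select rows and columns. Let $E_i$ be the diagonal projection onto the states whose $i$th letter is in $A$. We write $F=E_1$ and $E=E_r$. Every $T\in\mathcal B$ satisfies
$$E_{i+1}T=TE_i,\qquad 1\le i<r. \tag{3}$$

## III. Recovering the Source from Noisy Data

**Theorem 1:** Let $r\ge2$. A generic $\theta\in\Lambda_r$ has the following property, simultaneously for all channels $\mathbf P$ of positive capacity. Suppose that $\theta'\in\Lambda_r$ and a channel $\mathbf P'$ give the same output process as $\theta$ and $\mathbf P$. Then there is a permutation $\tau$ of $\mathcal X$ such that
$$\theta'(c|s)=\theta(\tau c|\tau s),\qquad \mathbf p'_a=\mathbf p_{\tau a}$$
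for all $a,c,s$, where $\tau$ acts on states letter by letter.

Some sources must be excluded, since $\Lambda_r$ contains the i.i.d. sources. The exceptional set does not depend on the channel, and $\theta'$ need not be generic.

The proof first shows that the two transition matrices are similar, through a matrix commuting with $E$. At order one there can be a continuum of such similarities. At higher orders, the next proposition leaves only *monomial* matrices, which have one nonzero entry in each row and column.

**Proposition 1:** Let $r\ge2$ and $1\le|A|\le k/2$. For generic $T\in\mathcal B$, every invertible $G$ with $GE=EG$ and $G^{-1}TG\in\mathcal B$ is monomial.

### A. Reduction to a Similarity

**Lemma 1:** Let $r\ge1$. A generic $T\in\mathcal B$ is invertible, and $T$ and $E$ generate the algebra of all $N\times N$ matrices.

*Proof:* Both conditions say that certain minors do not vanish, so one example suffices.

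Since $\Pi$ is not scalar, there is a basis of $\mathbb C^k$ in which all its off-diagonal entries are nonzero. Let $B$ be diagonal in that basis, with distinct primes $\lambda_a$ as eigenvalues. Conjugation by $B$ multiplies entry $(a,b)$ by $\lambda_b/\lambda_a$. For $a\ne b$ these ratios are distinct and differ from $1$. By the Vandermonde determinant, the span of the matrices $B^{-i}\Pi B^i$ contains all off-diagonal matrix units of that basis. These generate all $k\times k$ matrices.

Take $B_u=B$ for every $u$. Then $T^r=B^{\otimes r}$, so
$$T^{-ri}ET^{ri}=I\otimes\cdots\otimes I\otimes B^{-i}\Pi B^i .$$
The algebra contains $T^{-1}$, and hence every operator on the last tensor factor. Conjugation by $T$ moves an operator on factor $i+1$ to factor $i$. The algebra therefore contains all operators. ∎

**Lemma 2:** Let $r\geq1$ and $q\ge2$. Suppose that $T=T(\theta)$ satisfies Lemma 1 with $A$ a class of $\mathbf P$, and that $(\theta',\mathbf P')$ has the same output process as $(\theta,\mathbf P)$. Then the columns of $\mathbf P'$ are a permutation of those of $\mathbf P$. If $\mathbf P'=\mathbf P$, there is a real invertible $G$ with
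$$T(\theta')=G^{-1}TG,\qquad G\mathbf 1=\mathbf 1,\qquad GD_y=D_yG\quad\text{for all }y. \tag{4}$$

*Proof:* Put $T_y=TD_y$, and let $T_w$ be the product along an output word $w$. Primes refer to the second pair.

The algebra generated by the $T_y$ contains $T=\sum_yT_y$ and its inverse. It thus contains every $D_y$, and also $E$, which is a polynomial in the $D_y$. By Lemma 1 it is the full matrix algebra. Hence the rows $\pi T_w$ span $\mathbb R^N$, and so do the columns $T_w\mathbf1$.

By (2), the matrix of probabilities of concatenated words $ww'$ has rank $N$, and each pair gives a rank factorization of it. Two rank factorizations differ by an invertible $G$, so $T'_w\mathbf1=G^{-1}T_w\mathbf1$ for all $w$. The empty word gives $G\mathbf1=\mathbf1$, and the words $yw$ give $T'_y=G^{-1}T_yG$. Summing over $y$ gives $T'=G^{-1}TG$, and then $D'_y=G^{-1}D_yG$.

The joint eigenvalues of the $D_y$ are the columns of $\mathbf P$, with each letter counted $k^{r-1}$ times. This proves the claim about the columns. ∎

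### B. Rigidity of the Contexts

In this part $r\ge2$. For an $N\times N$ matrix $W$, define the $k\times k$ blocks
$$L_{uv}(W)=(W[au,bv])_{a,b},\qquad K_{uv}(W)=(W[ua,vb])_{a,b}.$$
Let $\mathcal C$ be the algebra of matrices with $L_{uv}=0$ for all $u\ne v$. Define $\tilde{\mathcal C}$ in the same way with $K_{uv}$. These are the matrices that are block diagonal by suffix and by prefix, respectively. For invertible $T\in\mathcal B$,
$$\mathcal B=\mathcal CT=T\tilde{\mathcal C},\qquad L_{uv}(TWT^{-1})=B_uK_{uv}(W)B_v^{-1}. \tag{5}$$

Let $\mathcal W$ be the algebra of matrices commuting with $E_1,\dots,E_r$, and let $\mathcal G$ be its group of invertible elements. For $W\in\mathcal W$, the entry $W[s,s']$ vanishes unless $s$ and $s'$ have letters of $A$ in the same positions. In particular, $L_{uv}(W)$ and $K_{uv}(W)$ commute with $\Pi$.

The next lemma makes the problem linear. The use of a tangent space to prove uniqueness is borrowed from work on tensor decompositions (see, e.g., [3]).

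**Lemma 3:** For generic $T\in\mathcal B$, if $G\in\mathcal G$ and $G^{-1}TG\in\mathcal B$, then
$$G\mathcal BG^{-1}\subseteq\mathcal B+\{WT-TW:W\in\mathcal W\}. \tag{6}$$

*Proof:* Let $\mathcal O$ be the Zariski closure of the image of the map $\phi(G,T)=GTG^{-1}$ on $\mathcal G\times\mathcal B$. A dominant morphism of irreducible complex varieties has a nonempty Zariski open set of points that map to smooth points, and at which its differential is onto [9, Lecture 14].

Conjugation by $\mathcal G$ preserves $\mathcal O$, so $\phi$ has this property at $(I,T)$ for generic $T$. The right side of (6) is then the tangent space of $\mathcal O$ at $T$. The left side is a linear space that lies in $\mathcal O$ and passes through $T$, so it lies in this tangent space. ∎

**Lemma 4:** The following holds for generic $T\in\mathcal B$. Let $W\in\mathcal W$, and suppose that for all $u\ne v$ the blocks $L=L_{uv}(W)$ and $K=K_{uv}(W)$ satisfy
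$$K^{AA}=0,\qquad L^{VV}B_v^{VV}=B_u^{VV}K^{VV},\qquad L^{VV}B_v^{VA}=0. \tag{7}$$
Then $K=0$ and $L^{VV}=0$ for all $u\ne v$.

*Proof:* Every $W\in\mathcal W$ satisfying the conclusion solves the linear system (7), whatever $T$ is. The lemma therefore asserts that the system attains an upper bound on its rank, and one example suffices.

Name the letters so that $V=\{1,\dots,j\}$. Take $B_u^{VV}=M$ for all $u$, where
$$M[a,1]=1\quad(a\le j),\qquad M[a,a+1]=1\quad(a<j),$$
and the other entries are zero. This matrix is invertible. If $u$ contains a letter of $A$, let all entries of $B_u^{VA}$ be $1$. Otherwise, let its row $j$ consist of ones and its other rows of zeros.

For $u\neq v$, the block $K$ is supported on $V\times V$, and
$$K^{VV}=M^{-1}L^{VV}M. \tag{8}$$
It thus suffices to prove $L^{VV}=0$.

*Case 1: $u$ or $v$ contains a letter of $A$.* We may assume that both do, since otherwise $L=0$.

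We claim that $W[s,s']=0$ whenever $s,s'$ differ at some position and $s$ has a letter of $A$ at a later position $l$. Use descending induction on $l$. The prefixes of $s$ and $s'$ differ, so the entry vanishes if either last letter is in $A$. This covers $l=r$. Otherwise, (8) writes the entry as a combination of entries in which both positions have moved one step to the right. This proves the claim.

The claim makes $L^{VV}$ diagonal. The last equation of (7) then gives $L^{VV}=0$.

*Case 2: $u,v\in V^{r-1}$.* The last equation of (7) and column $b+1$ of the middle equation give, for $a,b\in V$ with $b<j$,
$$W[au,jv]=0,\qquad W[au,bv]=W[u1,v(b+1)]+W[u(a+1),v(b+1)]. \tag{9}$$
The last term is absent if $a=j$.

Consider two states of $V^r$ at Hamming distance at least two. Their suffixes differ, so (9) applies. Each pair on its right side is again at distance at least two, and the letter sum of the second state has increased by one. By descending induction on this sum, $W$ vanishes on all such pairs.

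Thus $L^{VV}$ and $K^{VV}$ are diagonal. The first column of $L^{VV}M=MK^{VV}$ now reads $L[a,a]=K[1,1]$ for every $a\in V$. Since $L[j,j]=0$, we obtain $L^{VV}=0$. ∎

*Proof of Proposition 1:* Let $p=|A|$ and
$$Z_u=B_u^{AA}(B_u^{-1})^{AA}.$$
These $p\times p$ matrices can be prescribed arbitrarily. Indeed, since $p\le k/2$, we may take $B_u=\begin{bmatrix}Z_u&Z_u-I\\ I&I\end{bmatrix}$ on $A$ and $p$ other letters, and the identity on the remaining letters. Hence, for generic $T$, the $Z_u$ have no zero entries, have no eigenvalue $0$ or $1$, and have pairwise disjoint spectra. Fix such an invertible $T$ that also satisfies Lemmas 3 and 4.

Let $G$ be as in the proposition, and put $T'=G^{-1}TG$. Applying (3) to $T$ and $T'$ shows that $G\in\mathcal G$. Put $\mathcal C'=G\mathcal CG^{-1}$. Both $\mathcal C$ and $\mathcal C'$ contain
$$F,\qquad \hat E=TET^{-1}=G(T'ET'^{-1})G^{-1},\qquad Z=F\hat EF .$$
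The block $L_{uu}(Z)$ is $Z_u$, padded with zeros. We show in three steps that $\mathcal C'=\mathcal C$.

*Step 1: If $H\in F\mathcal C'$ and $H(I-F)\hat E=0$, then $H\in\mathcal C$.*

By (5), $HT\in G\mathcal BG^{-1}$. Lemma 3 gives $W\in\mathcal W$ with $H-W+TWT^{-1}\in\mathcal C$. For $u\ne v$, write $J=L_{uv}(H)$, $L=L_{uv}(W)$ and $K=K_{uv}(W)$. Then
$$(L-J)B_v=B_uK. \tag{10}$$
The hypotheses on $H$ say that the rows of $J$ in $V$ vanish and that $J^{AV}B_v^{VA}=0$. The $AA$ parts of (10) and of $B_u^{-1}(L-J)=KB_v^{-1}$ are therefore
$$(L-J)^{AA}B_v^{AA}=B_u^{AA}K^{AA},\qquad (B_u^{-1})^{AA}(L-J)^{AA}=K^{AA}(B_v^{-1})^{AA}.$$
Together they give
$$(B_u^{-1})^{AA}B_u^{AA}\cdot K^{AA}=K^{AA}\cdot(B_v^{-1})^{AA}B_v^{AA}.$$
The two matrices multiplying $K^{AA}$ have the spectra of $Z_u$ and $Z_v$. These are disjoint, so $K^{AA}=0$. The rows of (10) in $V$ now give the other two equations of (7).

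By Lemma 4, $K=0$ for all $u\ne v$. Hence $J=L$ and $W\in\tilde{\mathcal C}$. Since $r\ge2$, the states $au$ and $bv$ have different prefixes when $a\ne b$. Thus $J$ is diagonal, with support in $A\times A$.

If $p\ge2$, apply this conclusion also to $ZH$, which satisfies the same hypotheses. Both $J^{AA}$ and $Z_uJ^{AA}$ are then diagonal. As $Z_u$ has no zero entries, $J=0$.

If $p=1$, the algebra $F\mathcal C'F=G(F\mathcal CF)G^{-1}$ is commutative. Then $FHF$ commutes with $Z$, so $Z_uJ^{AA}=J^{AA}Z_v$, and again $J=0$.

*Step 2: $F\mathcal C'=F\mathcal C$.*

Step 1 gives $F\mathcal C'F\subseteq\mathcal C$. The matrix
$$F\hat E(I-F)\hat EF=Z-Z^2$$
is invertible on the range of $F$. Its inverse $S$ in $F\mathcal CF$ is a polynomial in $Z$, so $S\in\mathcal C'$ as well. Given $H\in F\mathcal C'$, put
$$H_1=\big[H(I-F)\hat EF\big]\,S\,F\hat E(I-F).$$
The bracket lies in $F\mathcal C'F$, so $H_1\in\mathcal C\cap F\mathcal C'$.

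By construction, $(H-H_1)(I-F)\hat EF=0$. The matrices $\hat EF$ and $\hat E$ have the same range, because $Z$ and $\hat E$ both have rank $pk^{r-1}$. Step 1 therefore applies to $H-H_1$, and $H\in\mathcal C$. Thus $F\mathcal C'\subseteq F\mathcal C$. The two spaces are conjugate, so they are equal.

*Step 3: $G$ is monomial.*

Let $H\in\mathcal C'$. By Step 2, $F\mathcal C H\subseteq F\mathcal C$. Multiply $H$ on the left by the matrix unit at $(au,bu)$, with $a\in A$. This shows that row $bu$ of $H$ is supported on states with suffix $u$. Hence $\mathcal C'\subseteq\mathcal C$, and the two are equal by dimension. By (5), also
$$G\tilde{\mathcal C}G^{-1}=GT'^{-1}\mathcal CT'G^{-1}=T^{-1}\mathcal CT=\tilde{\mathcal C}.$$

Conjugation by $G$ therefore permutes the minimal central projections of each algebra. These are the projections onto a given suffix and onto a given prefix. For $r\ge2$, a prefix and a suffix determine at most one state. Their nonzero products are thus the projections onto single states. Conjugation by $G$ permutes these, so $G$ is monomial. ∎

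### C. Proof of Theorem 1

We first pass from generic matrices to generic sources. Let $\Phi$ be a nonzero polynomial on $\mathcal B$ whose nonvanishing ensures Lemma 1 and Proposition 1 for every admissible $A$. Their conclusions are unchanged when $T$ is replaced by $\lambda\Delta T\Delta^{-1}$, with $\lambda\neq0$ and $\Delta$ diagonal and invertible.

Choose $T_0\in\mathcal B$, positive on all de Bruijn edges, with $\Phi(T_0)\ne0$. By the Perron–Frobenius theorem, $T_0=\lambda\Delta T(\theta_0)\Delta^{-1}$ for some such $\lambda,\Delta$ and some $\theta_0\in\Lambda_r$. The polynomial $\theta\mapsto\Phi(\lambda\Delta T(\theta)\Delta^{-1})$ is therefore nonzero, and both conclusions hold for $T(\theta)$ with $\theta$ generic. The same argument transfers Lemma 1 when $r=1$.

Now let $A$ be a smallest class of $\mathbf P$, so that $|A|\le k/2$. By Lemma 2, we may rename the letters of the second pair so that $\mathbf P'=\mathbf P$, and we obtain $G$ as in (4). It commutes with $E$, so it is monomial. Since $G\mathbf1=\mathbf1$, it is a permutation matrix. It therefore defines an automorphism $g$ of the de Bruijn graph.

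The map $g$ permutes the states $a\cdots a$, which are those with loops. This defines a permutation $\tau$ of the letters. A state ends in $a$ exactly when a walk of length $r-1$ leads from it to $a\cdots a$, so $g$ acts by $\tau$ on last letters. Letter $i$ of $s$ is the last letter of any state from which $s$ is reached in $r-i$ steps. Hence $g$ acts by $\tau$ in every position. Finally, $GD_y=D_yG$ gives $\mathbf p_{\tau a}=\mathbf p_a$. Undoing the renaming proves the theorem. ∎

## IV. Asymptotic Redundancy

### A. Redundancy Bounds

**Theorem 2:** For every fixed channel of positive capacity and every $r\ge0$,
$$R_n(\Lambda_r|\mathbf P)=\frac{d_r(\mathbf P)}2\log n+O(1), \tag{11}$$
where
$$d_r(\mathbf P)=\begin{cases}\operatorname{Rank}(\mathbf P)-1,&r=0,\\[2pt] k^2-\sum_ik_i^2,&r=1,\\[2pt] (k-1)k^r,&r\ge2.\end{cases} \tag{12}$$

Thus linear dependence among the columns matters only at order zero, and equality of columns matters only up to order one. From order two on, a minimax probability assignment for the clean data, passed through the channel, is minimax for the noisy data up to a constant.

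We use two standard bounds, in the spirit of [12]. Write $\sqrt\theta$ for the vector with entries $\sqrt{\theta(c|s)}$.

**Lemma 5:**

a) If $\{\sqrt\theta:\theta\in\Gamma\}$ is covered by $\mathcal N$ cubes of side $n^{-1/2}$, then $R_n(\Gamma|\mathbf P)\le\log\mathcal N+O(1)$. The constant depends only on $k,r$.

b) Let $U\subset\Lambda_r$ be a closed ball in an affine subspace of dimension $\nu$. Suppose that an estimator $\hat\theta(Y^n)\in U$ has mean square error at most $\sigma^2$ throughout $U$. Then $R_n(\Lambda_r|\mathbf P)\ge\nu\log(1/\sigma)-O(1)$. The constant depends only on $U$.

*Proof:* a) Choose a source $\theta'$ in each cube that contains one, and put $\theta''=(n\theta'+1)/(n+k)$. For $\theta$ in that cube we have, entrywise,
$$|\sqrt\theta-\sqrt{\theta''}|=O(n^{-1/2}),\qquad \theta''\ge\frac1{n+k}.$$
Hence $\theta/\theta''=O(1)$, and in every state
$$\sum_c\frac{(\theta-\theta'')^2}{\theta''}=\sum_c\big(\sqrt\theta-\sqrt{\theta''}\big)^2\big(1+\sqrt{\theta/\theta''}\big)^2=O(1/n).$$
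Start $\theta''$ from a uniform state. By the chain rule, the divergence between the clean blocks is at most $r\log k+O(1)$. The channel cannot increase it. Take $Q$ to be the uniform mixture of the resulting output laws.

b) Let $\Theta$ be uniform on $U$, and let $h$ denote differential entropy. The Gaussian bound on entropy gives
$$R_n\ge I(\Theta;Y^n)\ge h(\Theta)-h(\Theta-\hat\theta)\ge\log\operatorname{vol}U-\frac\nu2\log\frac{2\pi e\sigma^2}{\nu}.\qquad ∎$$

*Proof of Theorem 2:* Let $\psi(\theta)$ be the vector of probabilities of output words of length $2N$. It determines the output process. Indeed, the difference of two expressions (2) has a matrix representation of dimension $2N$. The span of its column vectors over words of length at most $l$ stops growing by $l=2N$.

The map $\psi$ is rational and smooth on $\Lambda_r$. Let $\nu$ be the maximal rank of its Jacobian. This rank is attained generically, and near a generic point the fiber of $\psi$ is a manifold of dimension $d-\nu$.

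*The rank.* For $r=0$, the fibers are those of $\theta\mapsto\mathbf P\theta$, so $\nu=\operatorname{Rank}(\mathbf P)-1$. For $r\ge2$, Theorem 1 shows that generic fibers are finite, so $\nu=d$.

Let $r=1$ and let $\theta$ be generic. By Lemma 2, every point of its fiber is a positive matrix $G^{-1}TG$, where $G$ is block diagonal by classes and $G\mathbf1=\mathbf1$. Conversely, by (2), every such positive matrix is in the fiber. These $G$ form a nonempty open subset of an affine space of dimension $\sum_ik_i(k_i-1)$. Distinct $G$ give distinct sources, because only scalars commute with both $T$ and $E$. Thus
$$\nu=k(k-1)-\sum_ik_i(k_i-1)=k^2-\sum_ik_i^2 .$$

*The upper bound.* We use standard facts on semialgebraic sets [4], [16]. The image of $\psi$ has dimension $\nu$. A semialgebraic map has a semialgebraic section over its image, and injective semialgebraic maps preserve dimension. A bounded semialgebraic set of dimension $\nu$ can be covered by $O(\varepsilon^{-\nu})$ cubes of side $\varepsilon$.

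A section of $\psi$ gives a set $\Gamma\subseteq\Lambda_r$ of dimension $\nu$ that realizes every output law. Its square root vectors are covered by $O(n^{\nu/2})$ cubes of side $n^{-1/2}$. Lemma 5a gives the upper bound in (11).

*The lower bound.* Near a point of rank $\nu$, choose a $\nu$-dimensional ball $U$ and $\kappa>0$ with
$$\|\psi(\theta)-\psi(\theta')\|\ge\kappa\|\theta-\theta'\|,\qquad\theta,\theta'\in U. \tag{13}$$
On $U$, all entries of $T(\theta)^r$ are bounded away from zero, so the chains mix at a uniform geometric rate. The vector $\hat\psi$ of sliding word frequencies therefore has mean square error $O(1/n)$.

Let $\hat\theta\in U$ minimize $\|\psi(\hat\theta)-\hat\psi\|$. By (13), $\|\hat\theta-\theta\|\le2\|\hat\psi-\psi(\theta)\|/\kappa$. Lemma 5b completes the proof. ∎

### B. Examples

*1) The Poor Speller:* Let $k\ge3$, and let the channel merge two letters and leave the others intact. By (12), it removes one parameter at order zero, two at order one, and none thereafter.

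*2) The Word Length Channel:* Take $26$ letters and a space, and let the output say only whether the input is a space. The parameter counts are as follows.

| Order | Clean data | Noisy data |
|---|---|---|
| 0 | 26 | 1 |
| 1 | 702 | 52 |
| 2 | 18954 | 18954 |

Over the class of trigram sources, coding the positions of the spaces has the same minimax redundancy as coding the entire text, up to a term bounded in $n$.

*3) Binary Output:* Let $P(1|a)$ take $k$ distinct values. The channel has rank two, so an i.i.d. source keeps a single parameter. Every Markov class of positive order keeps all of its parameters.

## V. Redundancy with Very Noisy Channels

Theorems 2–4 of [13] allow the channel to depend on $n$, and give sufficient conditions for a negligible decrease in the i.i.d. redundancy. For $r\ge2$ we obtain a necessary and sufficient condition. Let
$$\delta_0=\max_{a,b}\tfrac12\|\mathbf p_a-\mathbf p_b\|_1,\qquad \delta=\max\{\delta_0,1/n\}.$$

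**Theorem 3:** Let $r\ge2$. There is a constant $\gamma$, depending only on $k$ and $r$, such that for every $n$ and every channel,
$$\frac1{12r}\log\frac1\delta-\gamma\ \le\ \frac d2\log n-R_n(\Lambda_r|\mathbf P)\ \le\ 2Nd\log\frac1\delta+\gamma . \tag{14}$$

**Corollary 1:** Let $r\ge2$, and let the channels $\mathbf P_n$ have capacities $C_n$. Then $R_n(\Lambda_r|\mathbf P_n)\sim\frac d2\log n$ if and only if $C_n=n^{-o(1)}$.

Theorem 4 of [13] requires a lower bound on the *smallest* eigenvalue of the Gram matrix of the differences $\mathbf p_a-\mathbf p_k$. For fixed alphabets, $\delta_0^2$ is comparable to the *largest* eigenvalue of that matrix. With enough memory, one well separated pair of letters is all that is needed.

*Proof of Theorem 3:* All constants below depend only on $k$ and $r$.

*The right inequality.* It is trivial if $\delta=1/n$ or if $n$ is bounded. So assume $\delta=\delta_0$ and $n\ge4N$. Choose $\mathcal Y_0\subset\mathcal Y$ attaining the largest total variation distance. Then
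$$P(\mathcal Y_0|a)=z+\delta f(a),$$
where $f$ belongs to the compact set $\mathcal F$ of functions on $\mathcal X$ with minimum $0$ and maximum $1$.

Let $\psi_f$ be the map $\psi$ for the binary output channel with $P(1|a)=f(a)$. For each $f_0\in\mathcal F$, the proof of Theorem 2 gives a point at which the Jacobian of $\psi_{f_0}$ has rank $d$. The Jacobian is continuous in $(f,\theta)$. Hence one $d$-dimensional ball $U$ and one $\kappa$ satisfy (13) for all $f$ near $f_0$. By compactness, finitely many pairs $(U,\kappa)$ serve all of $\mathcal F$.

Put $\xi_t=(\mathbb 1\{Y_t\in\mathcal Y_0\}-z)/\delta$. Given the source sequence, these variables are independent with means $f(X_t)$. Also, $|\xi_t|$ and $|1-\xi_t|$ are at most $1/\delta$. For each binary word $w$ of length $2N$, the product
$$\prod_{i=1}^{2N}\xi_{t+i}^{\,w_i}(1-\xi_{t+i})^{1-w_i}$$
is an unbiased estimate of coordinate $w$ of $\psi_f(\theta)$, and is bounded by $\delta^{-2N}$. By uniform mixing on $U$, its time average has variance $O(\delta^{-4N}/n)$. The nearest point estimator and Lemma 5b give
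$$R_n\ge\frac d2\log\big(n\delta^{4N}\big)-O(1).$$

*The left inequality.* Put $\eta=\delta^{1/(6r)}$. Let $\Gamma_1$ consist of the sources with some transition probability below $\eta$, and let $\Gamma_2$ be its complement.

The vectors $\sqrt\theta$ lie on a product of spheres of total dimension $d$. For $\theta\in\Gamma_1$, one coordinate is below $\sqrt\eta$, and $\sqrt\eta\ge n^{-1/2}$. These vectors are therefore covered by $O(\sqrt\eta\,n^{d/2})$ cubes of side $n^{-1/2}$. Lemma 5a gives
$$R_n(\Gamma_1|\mathbf P)\le\frac d2\log n-\frac1{12r}\log\frac1\delta+O(1). \tag{15}$$

For $\Gamma_2$, put $\varepsilon=(n\sqrt\delta)^{-1/2}\le1$. Choose $O(\varepsilon^{-d})$ points of $\Gamma_2$ such that each $\theta\in\Gamma_2$ is within $\ell_1$ distance $\varepsilon$, in every state, of some chosen point $\theta'$. Let $T,T'$ be their transition matrices. For $g\ge1$,
$$T^g-T'^g=\sum_{i=0}^{g-1}T^{g-1-i}(T-T')T'^i .$$
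All entries of $T'^r$ are at least $\eta^r$, so $T'^r$ contracts row vectors of sum zero by a factor $1-\eta^r$ in $\ell_1$. Each row of $T^g-T'^g$ thus has norm at most $r\varepsilon\eta^{-r}$. The two powers have the same support, and their nonzero entries are at least $\eta^r$. Consequently, for all $g$ and $s$,
$$\chi^2\big(T^g[s,\cdot]\,\big\|\,T'^g[s,\cdot]\big)\le r^2\varepsilon^2\eta^{-3r}=\frac{r^2}{n\delta}. \tag{16}$$

The channel can be simulated from an erasure channel that delivers each letter with probability
$$\beta=1-\sum_y\min_aP(y|a)\le(k-1)\delta_0 . \tag{17}$$
Reveal the erasure pattern, the initial state, and the entire state at each unerased time. This can only increase the divergence. Start $\theta'$ from a uniform state. By the chain rule and (16), the divergence is then at most
$$r\log k+n\beta\,\frac{r^2\log e}{n\delta}=O(1).$$
Mixing over the chosen points gives
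$$R_n(\Gamma_2|\mathbf P)\le\frac d2\log n-\frac d4\log\frac1\delta+O(1). \tag{18}$$
Mixing the assignments of (15) and (18) costs one more bit. ∎

*Proof of Corollary 1:* Pinsker's inequality, applied with two equally likely inputs, shows that the capacity is at least $\delta_0^2/2$. By (17), it is at most $(k-1)\delta_0\log k$. Hence $C_n=n^{-o(1)}$ exactly when $\log(1/\delta)=o(\log n)$. Now apply (14). ∎

## VI. Summary and Conclusions

We determined the coefficient of $\log n$ in the minimax redundancy of noisy Markov data, for every order and every memoryless channel. The loss of parameters seen for i.i.d. data occurs only at orders zero and one, provided that the capacity is positive. At higher orders, the overlap of consecutive contexts makes a generic source identifiable through any such channel, up to the names of its letters. Up to an additive constant, the saving in redundancy is then of order $\log(1/\delta)$, uniformly over channels.

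The alphabet and the order were fixed throughout. The constants in our bounds may be very large, and the two coefficients in (14) are not claimed to be sharp.
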